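\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}_n}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Entropic Smoothing and Posterior Contraction\\ for Multivariate Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
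\noindent
We study regression on $[0,1]^d$ with a coordinatewise nondecreasing regression function, under the simplest prior that obeys the restriction: a step function on $J^d$ blocks whose independent normal heights are conditioned to be ordered. The data in a block determine its height up to an error of order $h=(J^d/n)^{1/2}$. The known theory, which projects an unrestricted posterior, gives the rate $h+J^{-1}$, at best $n^{-1/(d+2)}$. We show that the exact posterior has the accuracy of a smoother with bandwidth $h$, although the prior encodes no smoothness. If the truth has positive partial derivatives and H\"older smoothness $\beta\in(1,2]$, the posterior contracts at the rate $h^\beta+(nh^d)^{-1/2}+J^{-1}$, up to logarithmic factors. For $\beta=2$ and $d\ge2$ we prove a matching lower bound: the $\LL_1$-error is of order $J^d/n+J^{-1}$, and the best grid gives $n^{-1/(d+1)}$. The minimax rate $n^{-\beta/(2\beta+d)}$ of smooth regression is attained, again up to logarithms, by the posterior when $d\le2$ and by its interpolated mean when $d\le4$. The proofs treat the posterior as a random surface with hard constraints.

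\medskip\noindent
{\bf Keywords:} Multivariate isotonic regression; Order-constrained prior; Contraction rate; Random surface; Langevin dynamics.
\end{abstract}

\section{Introduction}

Monotonicity allows a regression function to be estimated without assuming smoothness, but the classical monotone estimators gain little when smoothness is present. With one predictor, isotonic least squares converges at the rate $n^{-1/3}$ at a point of positive slope, however smooth the function is; see Brunk \cite{brunk}. The rate $n^{-2/5}$ for twice differentiable functions is usually reached by adding a smoothing step, as in Mammen \cite{mammen}.

For $d$ predictors, risk bounds over the class of coordinatewise monotone functions were obtained by Han et al.\ \cite{hwcs} and Deng and Zhang \cite{dz}. The minimax $\LL_1$-rate is $n^{-1/(d+2)}$. Han and Zhang \cite{hz} showed that this is also the exact pointwise rate of the block estimator at a smooth function with positive partial derivatives.

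A Bayesian can impose an order restriction by conditioning a conjugate prior on it, and can then use the Gibbs sampler of Gelfand et al.\ \cite{gsl}. Neelon and Dunson \cite{nd} and Zhou et al.\ \cite{zhou} found that truncated normal priors produce a bias where the truth is flat. Other priors supported on monotone functions give the rate $n^{-1/3}$ up to logarithms; see Salomond \cite{sal} for decreasing densities, and Kim and Mak \cite{km} for univariate and transformed additive regression. Lin and Dunson \cite{ld} and Chakraborty and Ghosal \cite{cg} instead projected draws from an unrestricted posterior. Wang and Ghosal \cite{wg} developed that approach for step functions in $d$ dimensions and obtained the $\LL_1$-rate $(J^d/n)^{1/2}+J^{-1}$. Their main reason for projecting was the difficulty of a frequentist analysis under a prior that obeys the order restriction.

Here we carry out that analysis for their prior conditioned on the restriction. In the worst case, the exact posterior has the same rate as the projection. At a smooth, strictly increasing truth it is polynomially more accurate than that rate suggests. For a twice differentiable truth and $d\ge2$, the term $(J^d/n)^{1/2}$ is replaced by its square, and this is sharp up to logarithms. With a suitable grid, the posterior mean is a nearly minimax estimator of a smooth function in dimensions up to four. Smooth rates can of course be obtained from smooth priors, as in \cite{ld}. Here they come from the order constraints alone. We know of no published result of this kind, even for $d=1$.

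The proofs use ideas from the theory of random surfaces. Coupling two Langevin diffusions through a common noise goes back to Funaki and Spohn \cite{fs}. Mourrat and Otto \cite{mo} and Dario \cite{dario} replaced uniform ellipticity by ellipticity over a time window; the potentials in \cite{dario} are smooth, so hard constraints are not covered. Sparseness of nearly tight constraints was used by Mi\l o\'s and Peled \cite{milos}, and quantitative forms of the Pr\'ekopa--Leindler inequality by Magazinov and Peled \cite{mp}. Lemma~\ref{osc} is related to energy estimates for averaging algorithms in Nedi\'c et al.\ \cite{nedic}. Lemma~\ref{stab} combines the exponential weights of Davies \cite{davies} with De Giorgi's truncation method. Its main feature is that only one of the two coupled surfaces has to be well behaved.

Section~\ref{setup} introduces the prior and the assumptions, and Section~\ref{main} states the results. They are proved in Section~\ref{proofs} from estimates on lattice models, which are established in the appendix.

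\section{Setup, prior and posterior}\label{setup}

We write $\preceq$ for the coordinatewise order and $\|\cdot\|_1$ for the Lebesgue $\LL_1$-norm on $[0,1]^d$. The Euclidean norm of an array is $\|\cdot\|$, and $t_\pm=\max(\pm t,0)$. The symbols $\lesssim$ and $\asymp$ hide constant factors. Let $\cM$ be the class of real functions on $[0,1]^d$ that are nondecreasing for $\preceq$. For $1<\beta\le2$ and $M>1$, let $\cM(\beta,M)$ consist of the differentiable $f$ with
\[
|f|\le M,\qquad M^{-1}\le\partial_kf\le M\ \ (1\le k\le d),\qquad
|\partial_kf(\bm u)-\partial_kf(\bm u')|\le M\|\bm u-\bm u'\|^{\beta-1}.
\]

The data $\DD$ are $n$ pairs with $Y_i=f_0(\bX_i)+\varepsilon_i$, and $\E_0$ denotes expectation under their true law. Divide $[0,1]^d$ into congruent cubes $I_{\bj}$, indexed by $\bj\in\Lambda=\{1,\dots,J\}^d$. Let $\bc_{\bj}$ be the centre of $I_{\bj}$ and $N_{\bj}$ the number of predictors in it. The step function $f=\sum_{\bj}\theta_{\bj}\Ind_{I_{\bj}}$ is monotone exactly when $\theta$ belongs to the cone
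\[
\mathcal C=\{\theta:\theta_{\bj}\le\theta_{\bj'}\text{ whenever }\bj\preceq\bj'\}.
\]
The prior is the law of independent heights $\theta_{\bj}\sim\mathrm N(\zeta_{\bj},\sigma^2\lambda_{\bj}^2)$ conditioned on $\mathcal C$. We use a normal working likelihood with a fixed variance $\sigma^2$, which need not be the true one. The posterior $\Pi(\cdot\mid\DD)$ has density proportional to $e^{-H_n}\Ind_{\mathcal C}$, where
\begin{equation}\label{post}
H_n(\theta)=\frac1{2\sigma^2}\Big\{\sum_i\big(Y_i-f(\bX_i)\big)^2+\sum_{\bj}\lambda_{\bj}^{-2}(\theta_{\bj}-\zeta_{\bj})^2\Big\}.
\end{equation}
Put $h=(J^d/n)^{1/2}$. The following conditions are always in force.

\begin{assumption}[Design]
The predictors are i.i.d.\ with a density $g$ bounded away from zero and infinity, or they are deterministic with $N_{\bj}\asymp n/J^d$ uniformly in $\bj$.
\end{assumption}
\begin{assumption}[Data]
We have $f_0\in\cM$. The errors are i.i.d., centred and sub-Gaussian with variance $\sigma_0^2>0$, and are independent of the predictors.
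\end{assumption}
\begin{assumption}[Prior]
The numbers $|\zeta_{\bj}|$ and $\lambda_{\bj}^{-2}$ are uniformly bounded. The sequence $J$ is deterministic, $J\to\infty$, and $h(\log n)^2\to0$.
\end{assumption}

\section{Main results}\label{main}

We begin with the worst case, in which the exact posterior matches the rate proved in \cite{wg} for the projection.

\begin{theorem}\label{t1}
{\rm(i)} For every $f_0\in\cM$ and $M_n\to\infty$,
\[
\E_0\Pi\big(\|f-f_0\|_1>M_n(h+J^{-1})\mid\DD\big)\to0.
\]
{\rm(ii)} If $f_0$ is constant, then $\E_0\Pi(\|f-f_0\|_1\le ch\mid\DD)\to0$ for some $c>0$.
\end{theorem}

This suggests that a grid finer than $J=n^{1/(d+2)}$ only adds noise. Our main theorem shows otherwise when the truth is smooth and strictly increasing.

\begin{theorem}\label{t2}
Let $J\ge n^{1/(d+2)}$ and
\[
\epsilon_n=h^\beta+(nh^d)^{-1/2}+J^{-1}.
\]
There is a constant $C$ such that, with $\ell_n=(\log n)^C$ and uniformly in $f_0\in\cM(\beta,M)$,
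\[
\E_0\Pi\Big(\|f-f_0\|_1+\sup_{[\ell_nh,\,1-\ell_nh]^d}|f-f_0|>\ell_n\epsilon_n\Bigm|\DD\Big)\to0.
\]
Here a supremum over the empty set is zero.
\end{theorem}

The first two terms of $\epsilon_n$ are the bias and the standard deviation of a kernel estimator with bandwidth $h$. The third is the cost of using step functions.

The following heuristic is not used in the proofs. Up to a factor free of $f$, the ordered arrays near a profile $f$ should have volume about $\exp\{J^d\int S(\nabla f)\}$ for a concave entropy $S$; see Sun \cite{sun} for $d=2$. The posterior then resembles penalized least squares with a penalty on $\nabla f$ of weight $J^d/n=h^2$. Thus a finer grid smooths more.

For $\beta=2$ and $d\ge2$, the bound cannot be improved at any truth in the class.

\begin{theorem}\label{t3}
Let $d\ge2$ and $f_0\in\cM(\beta,M)$. There is $c>0$ such that
\[
\E_0\Pi\big(\|f-f_0\|_1\le c(J^d/n+J^{-1})\mid\DD\big)\to0.
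\]
\end{theorem}

The term $J^{-1}$ limits every posterior draw, but averaging over the posterior removes it. Let $\hat\theta_{\bj}$ be the posterior mean of $\theta_{\bj}$. Let $\hat f$ be the multilinear interpolant of the values $\hat\theta_{\bj}$ at the points $\bc_{\bj}$. Outside the convex hull of these points, give $\hat f$ its value at the nearest point of the hull. Then $\hat f\in\cM$.

\begin{theorem}\label{t4}
Let $J\ge n^{1/(d+2)}$, and let the predictors be random with a Lipschitz density. For some $C$, uniformly in $f_0\in\cM(\beta,M)$,
\[
\|\hat f-f_0\|_1=O_P\Big((\log n)^C\big\{h^\beta+(nh^d)^{-1/2}+(J^2h)^{-1}\big\}\Big).
\]
For $d\le4$ the third term is bounded by the second.
\end{theorem}

Substituting for $J$ gives the following consequences.

\begin{corollary}
The following statements hold up to logarithmic factors.
\begin{enumerate}
\item[\rm(i)] For $d\ge2$ and $f_0\in\cM(2,M)$, the exact $\LL_1$-contraction rate is $J^d/n+J^{-1}$. Its best value is $n^{-1/(d+1)}$, at $J\asymp n^{1/(d+1)}$.
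\item[\rm(ii)] Let $J^d\asymp n^{1-2/(2\beta+d)}$ and $f_0\in\cM(\beta,M)$. The rate $n^{-\beta/(2\beta+d)}$ is attained by the posterior if $d\le2$. Under the design of Theorem~\ref{t4}, it is attained by $\hat f$ if $d\le4$.
\end{enumerate}
\end{corollary}

The rate in (ii) is minimax over $\cM(\beta,M)$ for large $M$. Indeed, the perturbations in the lower bound of Stone \cite{stone} have vanishing gradients when $\beta>1$, so they can be added to an increasing linear function. For $\beta=2$, the exponents $r$ in the rates $n^{-r}$ are as follows, each with its own best grid.
\begin{center}
\begin{tabular}{|l|ccccc|}\hline
&$d=1$&$d=2$&$d=3$&$d=4$&$d\ge5$\\\hline
Projection-posterior bound of \cite{wg}&$1/3$&$1/4$&$1/5$&$1/6$&$1/(d+2)$\\
Exact posterior&$2/5$&$1/3$&$1/4$&$1/5$&$1/(d+1)$\\
Bound for the posterior mean $\hat f$&$2/5$&$1/3$&$2/7$&$1/4$&$4/(3d+4)$\\
Minimax&$2/5$&$1/3$&$2/7$&$1/4$&$2/(d+4)$\\\hline
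\end{tabular}
\end{center}

\begin{remark}
The proofs of Theorems~\ref{t1}--\ref{t3} apply unchanged if $\sigma$ is replaced by a statistic confined to a compact subset of $(0,\infty)$.
\end{remark}

\begin{remark}
Theorem~\ref{t1}(ii) shows that the positivity of the derivatives cannot simply be dropped. We do not optimize the logarithmic factors or treat a data-driven $J$. We also do not prove that the third term in Theorem~\ref{t4} is necessary for $d\ge5$.
\end{remark}

\section{Proofs}\label{proofs}

Let $n$ be large and $K=\lceil(\log n)^2\rceil$. The letters $c,C$ denote constants, and $A$ denotes a fixed power of $K$. They depend only on $d,\beta,M,\sigma$ and the constants in the assumptions, and may change from line to line. A quantity is \emph{negligible} if it is $O(e^{-cK})$; factors polynomial in $n$ do not affect this property. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

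\paragraph{Lattice models.}
Elements $x,z,o$ of $\Lambda$ are called sites, and $|x-z|$ is their distance in the maximum norm. An edge $e=(x,x+\be_k)$ has tail $x$ and head $x+\be_k$. The \emph{box} has the edges with both ends in $\Lambda$. The \emph{torus} has all $dJ^d$ edges, with addition modulo $J$. Put $\nabla_eu=u_{x+\be_k}-u_x$, and let $\nabla^*$ be the adjoint of $\nabla$.

A \emph{model of scale $R$} consists of one of these edge sets, offsets $a_e\ge0$ (positive on the torus), weights $w_x\asymp R^{-2}$ and centres $y_x$. Its \emph{gaps} are $\Delta_e=\nabla_e\phi+a_e$, and its law is
\[
\mu(d\phi)\propto\exp\Big\{-\frac12\sum_xw_x(\phi_x-y_x)^2\Big\}\prod_e\Ind\{\Delta_e\ge0\}\,d\phi .
\]
We also write $\mu(\cdot)$ for expectations. For $\eta>0$, let $\mu_\eta\propto e^{-H}$, where
\[
H=\frac12\sum_xw_x(\phi_x-y_x)^2+\frac1{2\eta}\sum_e(\Delta_e)_-^2 .
\]
With the \emph{pressures} $p_e=(\Delta_e)_-/\eta$, the gradient of $H$ is $\partial H=w(\phi-y)-\nabla^*p$. As $\eta\to0$, the law $\mu_\eta$ converges to $\mu$ in total variation and in all moments. We always fix $n$ and the models first and then take $\eta$ sufficiently small. No constant depends on $\eta$, so bounds pass between $\mu$ and $\mu_\eta$.

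The \emph{path} of a model is the stationary solution of $d\phi=-\partial H\,dt+\sqrt2\,dW$, where $W$ is a two-sided Brownian motion in $\mathbb R^\Lambda$. Since $H$ is strongly convex with Lipschitz gradient, this solution is the limit of solutions started in the remote past, and its marginal law is $\mu_\eta$. All models are driven by the same $W$, so their paths are jointly stationary.

For $\bs\in[M^{-1},M]^d$, put $s_e=s_k$ on edges of direction $k$. A \emph{reference model} is a torus model with $a_e=s_e$ and $w_x=R^{-2}$ such that
\begin{equation}\label{ref}
A_0\le R\le J,\qquad\|y\|_\infty\le RK,\qquad s_e/2\le\mu(\Delta_e)\le2s_e\quad\text{for all }e.
\end{equation}
Here $A_0$ is a large power of $K$, chosen after all the powers that occur in the appendix. The choice $y=0$ satisfies the last two conditions. Indeed, $\mu(\phi_x)$ is then constant by translation invariance. The constant is zero, because the constraints do not involve the average of $\phi$.

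\paragraph{The Green function.}
On the torus let $\Gamma=(R^{-2}+\nabla^*\nabla)^{-1}$. Its eigenvalues are of order $(R^{-2}+\|\bm k\|^2)^{-1}$, for $\bm k\in J^{-1}\mathbb Z^d\cap(-\frac12,\frac12]^d$. Put $\nu=R^{1/2}$ if $d=1$ and $\nu=1$ otherwise. With $\delta_x$ the indicator of the site $x$, summation of the eigenvalues gives, for $1\le R\le J$,
\begin{equation}\label{green}
\|\nabla\Gamma\delta_x\|^2+R^{-2}\|\Gamma\delta_x\|^2=\Gamma_{xx}\le A\nu^2,\qquad J^{-d}\tr\Gamma^2\le AR^{(4-d)_+}.
\end{equation}
Suppose that the $\xi_x$ are independent, centred and sub-Gaussian with variance proxy $t^2/R^2$. Take $r=\Gamma\xi$ and $q=\nabla r$. By \eqref{green} and translation invariance, each $r_x$ and each $Rq_e$ has variance proxy at most $t^2\Gamma_{xx}$. Hence
\begin{equation}\label{noise}
\xi=\nabla^*q+R^{-2}r,\qquad R\|q\|_\infty+\|r\|_\infty\le At\nu\quad\text{w.o.p.}
\end{equation}

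\paragraph{The posterior as a lattice model.}
By Bernstein's inequality, a random design has $N_x\asymp h^{-2}$ for all $x$ w.o.p., and we work on this event. Let $L\in\mathcal C$. By \eqref{post}, the array $\phi'=J\theta-L$ follows a box model of scale $R\asymp Jh$, with offsets $\nabla_eL$ and
\begin{equation}\label{wy}
w'_x=\frac{N_x+\lambda_x^{-2}}{\sigma^2J^2},\qquad
w'_xy'_x=\frac1{\sigma^2J}\Big\{\sum_{i:\bX_i\in I_x}\Big(Y_i-\frac{L_x}J\Big)+\lambda_x^{-2}\Big(\zeta_x-\frac{L_x}J\Big)\Big\}.
\end{equation}
Write $\Xi_x=\sum_{i:\bX_i\in I_x}\varepsilon_i$ and $F_x=Jf_0(\bc_x)$. For the choice $L=F$ we obtain
\begin{equation}\label{ybound}
|y'_x|\lesssim J\big(h^2|\Xi_x|+\osc_{I_x}f_0+h^2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
(i) Telescoping along the diagonals of $\Lambda$, as in \cite[Lemma A.2]{wg}, gives $\sum_x\osc_{I_x}f_0\lesssim J^{d-1}$. Given the design, $\E_0|\Xi_x|\lesssim1/h$. By \eqref{ybound} and Lemma~\ref{apriori}, the expected posterior $\LL_1$-error is $O(h+J^{-1})$. Markov's inequality gives the claim.

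(ii) Let $\psi$ be smooth and bounded, with bounded derivatives. The vector field $(\psi(\theta_x))_x$ is tangent to every face of $\mathcal C$. Put
\[
Q=\sum_x\{\psi'(\theta_x)-\psi(\theta_x)\partial_xH_n\}.
\]
The divergence theorem gives $\E(QG\mid\DD)=-\E(\sum_x\psi(\theta_x)\partial_xG\mid\DD)$ for smooth $G$ of polynomial growth. Apply this with $G=Q$, and then with $\psi\psi'$ in place of $\psi$ and $G=1$. The result is
\begin{equation}\label{ward}
\E(Q^2\mid\DD)=\E\Big(\sum_x\{\psi'(\theta_x)^2+\psi(\theta_x)^2\partial_x^2H_n\}\Bigm|\DD\Big).
\end{equation}
Let $f_0\equiv a$, $\psi(t)=\tanh((t-a)/h)$ and $D=\|f-f_0\|_1/h$. By \eqref{ward}, $hJ^{-d}Q\to0$ in probability. Moreover,
\[
1-h\psi'(t)=\psi(t)^2\le|t-a|/h,\qquad h|\partial_xH_n|\lesssim|\theta_x-a|/h+h|\Xi_x|+h.
\]
With probability tending to one, $J^{-d}\sum_xh^2\Xi_x^2\le C$. The Cauchy--Schwarz inequality then gives $hJ^{-d}Q\ge1-C(D+\sqrt D+h)$. Thus $D\ge c$ with probability tending to one.
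\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $R=Jh\ge1$. Then $(nh^d)^{-1/2}=R^{1-d/2}/J$, so $\epsilon_n\asymp h^\beta+\nu/J$. W.o.p.\ the data satisfy $\max_x|\Xi_x|\le K/h$. For such data, \eqref{ybound} and Lemma~\ref{apriori} give
\begin{equation}\label{crude}
\|J\theta-F\|_\infty\le CRK\quad\text{with overwhelming posterior probability.}
\end{equation}
This proves the theorem if $R<A_0$, so assume that $R\ge A_0$.

Fix a site $o$ whose window $\mathcal B$, defined in Lemma~\ref{stab}, does not meet the boundary of the box. Let $\bs$ be the gradient of $f_0$ at $\bc_o$, and take
\[
L_x=J\{f_0(\bc_o)+\bs\cdot(\bc_x-\bc_o)\}.
\]
Then $\nabla_eL=s_e$, and $|F_x-L_x|\le AJh^\beta$ on $\mathcal B$. By \eqref{wy},
\[
\big|w'_xy'_x-\Xi_x/(\sigma^2J)\big|\le R^{-2}A(1+Jh^\beta),\qquad x\in\mathcal B.
\]
Given the design, \eqref{noise} applies to $\xi=\Xi/(\sigma^2J)$ with $t=C$.

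Let $\phi$ follow the reference model with $y=0$. By Lemma~\ref{var}, $\|\phi\|_\infty\le A\nu$ w.o.p. Together with \eqref{crude}, these facts verify the hypotheses of Lemma~\ref{stab} with $B=A(\nu+Jh^\beta)$. Therefore, outside a negligible set of data,
\begin{equation}\label{point}
|\theta_o-f_0(\bc_o)|=|\phi'_o|/J\le A(h^\beta+\nu/J)
\end{equation}
with overwhelming posterior probability.

A union bound over $o$ gives the bound on the supremum. The remaining blocks have total volume at most $Ah$, and the error on them is at most $CKh$ by \eqref{crude}. They contribute at most $Ah^2$ to the $\LL_1$-error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Since $\partial_1f_0\ge1/M$, every step function satisfies $\|f-f_0\|_1\ge c/J$. It is therefore enough to prove $\|f-f_0\|_1\ge ch^2-C/J$ when $h^2\ge1/J$. In that case $J^d\ge n^{d/(d+1)}\ge n^{2/3}$, and \eqref{crude} gives $\|\theta\|_\infty\le M+1$ w.o.p.

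Use \eqref{ward} with a function $\psi$ that equals $e^{at}$ on $[-M-1,M+1]$. Choose the constant $a$ so that $\sigma^2a\ge1+\lambda_x^{-2}(M+1+|\zeta_x|)$ for all $x$. Then $Q=O_P(\sqrt n)=o_P(J^d)$. Let $\bar\theta_x$ be the average of $f_0(\bX_i)$ over the predictors in $I_x$. By the definition of $Q$, with probability tending to one,
\[
\sum_x\{N_x(\theta_x-\bar\theta_x)-\Xi_x\}\psi(\theta_x)\ge\sum_x\psi(\theta_x)-\sigma^2Q\ge cJ^d .
\]
W.o.p.\ $|\Xi_x|\le N_x$ for all $x$. The left side is then at most
\[
C\sum_xN_x|\theta_x-\bar\theta_x|+\Big|\sum_x\Xi_x\psi(\bar\theta_x)\Big|,
\]
and the last term is $O_P(\sqrt n)$. Hence $J^{-d}\sum_x|\theta_x-\bar\theta_x|\ge ch^2$. The claim follows because $|f_0-\bar\theta_x|\le C/J$ on $I_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Interpolating $f_0$ causes an $\LL_1$-error $O(J^{-\beta})=O(h^\beta)$. It thus suffices to bound the average of $|\hat\theta_o-f_0(\bc_o)|$ over $o$. The tail bound of Lemma~\ref{apriori} turns \eqref{crude} and \eqref{point} into bounds on posterior means. This settles the case $d\le2$, the case $Jh\le CA_0$, and the sites whose windows meet the boundary.

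Let $d\ge3$ and fix one of the remaining sites $o$, with $\bs$ and $L$ as before. Put $\bar N=ng(\bc_o)/J^d$, and now take $R=\sigma J/\sqrt{\bar N}\asymp Jh$. Since $g$ is Lipschitz, Bernstein's inequality gives $|N_x-\bar N|\le A/h$ on $\mathcal B$ w.o.p. Hence, on $\mathcal B$,
\[
\big|\sqrt{N_x}-\sqrt{\bar N}\big|\le A,\qquad|R^2w'_x-1|\le Ah .
\]
By Koml\'os et al.\ \cite{kmt}, a sum of $N$ errors can be coupled with an $\mathrm N(0,N\sigma_0^2)$ variable so that their difference exceeds $C\log N+t$ with probability at most $Ce^{-ct}$. We thus obtain independent standard normal variables $Z_x$, independent of the design, with $|\Xi_x-\sigma_0\sqrt{N_x}Z_x|\le K$ w.o.p.

Let $\phi$ follow the torus model with offsets $s_e$, weights $R^{-2}$ and centres $y=(\sigma_0/\sigma)RZ$. Write $m$ for its mean. By Lemma~\ref{mean}, outside a negligible set of $Z$ it is a reference model and $\|m\|_\infty\le1$. Lemma~\ref{var} then gives $\|\phi\|_\infty\le A$ w.o.p.

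Let $\bar\bc_x=\E(\bX\mid\bX\in I_x)=\bc_x+O(J^{-2})$. Put $\xi_x=0$ off $\mathcal B$, and on $\mathcal B$ put
\[
\xi_x=\frac1{\sigma^2J}\Big\{\sigma_0\big(\sqrt{N_x}-\sqrt{\bar N}\big)Z_x+\sum_{i:\bX_i\in I_x}\bs\cdot(\bX_i-\bar\bc_x)\Big\}.
\]
Since $J^{-1}\le h$, formula \eqref{wy} gives $|w'_xy'_x-R^{-2}y_x-\xi_x|\le R^{-2}AJh^\beta$ on $\mathcal B$. Given the blocks in which the predictors fall, \eqref{noise} applies to $\xi$ with $t=Ah$. As $h\le Jh^\beta$, Lemma~\ref{stab} applies with $B=AJh^\beta$. It shows that w.o.p.
\[
|\hat\theta_o-f_0(\bc_o)|\le Ah^\beta+|m_o|/J .
\]
By Lemma~\ref{mean},
\[
\E|m_o|/J\le A(R^{1-d/2}+R^{-1})/J\le A\{(nh^d)^{-1/2}+(J^2h)^{-1}\}.
\]
Average over $o$ and apply Markov's inequality. The last assertion holds because $(Jh)^{-1}\le(Jh)^{1-d/2}$ for $d\le4$.
\end{proof}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{apriori}
In every model, for $t\ge0$,
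\[
\mu\Big(\sum_x|\phi_x|\Big)\lesssim J^dR+\sum_x|y_x|,\qquad\mu(\|\phi\|_\infty>\|y\|_\infty+tR)\lesssim J^de^{-t}.
\]
The same bounds hold for $\mu_\eta$.
\end{lemma}

\begin{proof}
Let $\psi$ be nondecreasing. Since $p_e>0$ forces $\nabla_e\phi<0$, we have $p_e\nabla_e\psi(\phi)\le0$. For the functions $\psi$ used below, integration by parts therefore gives
\[
\mu_\eta\Big(\sum_x\{w_x(\phi_x-y_x)\psi(\phi_x)-\psi'(\phi_x)\}\Big)\le0 .
\]
The choice $\psi(t)=\tanh(t/R)$ proves the first bound, because $t\psi(t)\ge|t|-R$.

Next take $\psi(t)=e^{(t-t_0)/R}$, where $t_0=\|y\|_\infty+CR$ with $C$ large. The summand is at least $\psi(\phi_x)/R$ if $\phi_x\ge t_0$, and is at least $-C'/R$ otherwise. Hence $\mu_\eta(\sum_x\psi(\phi_x))\lesssim J^d$, which bounds the upper tail. The lower tail follows from $\psi(t)=-e^{-(t+t_0)/R}$.
\end{proof}

A \emph{field} is a bounded measurable map $b:\mathbb R^\Lambda\to\mathbb R^\Lambda$ such that each $b_x$ is uniformly Lipschitz in the variable $\phi_x$. Put
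\begin{equation}\label{V}
V_b=\dv b-\langle b,\partial H\rangle-\|b\|^2=\dv b+\sum_ep_e\nabla_eb-\langle b,w(\phi-y)\rangle-\|b\|^2 .
\end{equation}

\begin{lemma}\label{fk}
In every model, $\mu_\eta(V_b)\le0$ and $\E\exp\int_0^tV_b(\phi(t'))\,dt'\le1$. For fixed $\delta>0$, w.o.p.\ each coordinate of the path oscillates by at most $\delta/2$ on a given time interval of length $1/K$.
\end{lemma}

\begin{proof}
Integration by parts gives $\mu_\eta(V_b)=-\mu_\eta(\|b\|^2)$. For smooth compactly supported $G$, it also gives
\[
\mu_\eta(V_bG^2)=-\mu_\eta\big(2G\langle b,\partial G\rangle+\|b\|^2G^2\big)\le\mu_\eta(\|\partial G\|^2).
\]
The Feynman--Kac semigroup of a potential $V$ has $\LL_2(\mu_\eta)$-norm at most
\[
\exp\big[t\sup\{\mu_\eta(VG^2-\|\partial G\|^2):\mu_\eta(G^2)=1\}\big];
\]
see Wu \cite{wu}. This proves the exponential bound.

Taking $b=\kappa\delta_x$ yields $\E\exp(-\kappa\int_0^t\partial_xH)\le e^{\kappa^2t}$ for all real $\kappa$. By the Cauchy--Schwarz inequality, $\E\exp\{\kappa(\phi_x(t)-\phi_x(0))\}\le e^{4\kappa^2t}$. The chaining bound for processes with sub-Gaussian increments now bounds the exceptional probability by $Ce^{-c\delta^2K}$.
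\end{proof}

\begin{lemma}\label{gaps}
A reference model has the following properties.
\begin{enumerate}
\item[\rm(i)] For $t>0$ and a set $S$ of pairwise nonadjacent sites, the $\mu$-probability that every site of $S$ is incident to a gap at most $t$ does not exceed $(Ct)^{|S|}$.
\item[\rm(ii)] We have $\mu_\eta(p_e)\asymp1$. For $t>0$ and any set $S$ of edges, $\mu(\Delta_e\ge t\text{ for all }e\in S)\le e^{-ct|S|}$.
\item[\rm(iii)] Fix a large integer $\rho$. For each edge $e$ there are an event $\mathcal A_e$ and a field $b^e$, with nonzero components only within distance $\rho$ of $e$, such that
\begin{equation}\label{Vb}
V_{b^e}\ge c_\rho\Ind_{\mathcal A_e}-C_\rho\big(p_e+R^{-2}\|\phi-y\|_\infty\big)\quad\text{a.e.}
\end{equation}
If the edges of $S$ are more than $3\rho$ apart, then $\mu(\bigcap_{e\in S}\mathcal A_e^c)\le e^{-c\sqrt\rho\,|S|}$, with $c$ independent of $\rho$.
\end{enumerate}
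\end{lemma}

\begin{proof}
(i) Condition on the coordinates $\chi$ outside $S$. The variables $\phi_x$, $x\in S$, become independent. Each has density proportional to $k_x(u)=\exp\{-(u-y_x)^2/(2R^2)\}$ on an interval $T_x(\chi)$. The left endpoint of this interval is convex in $\chi$, and the right endpoint is concave. Let $Z_x=\int_{T_x}k_x$ and $M_x=\max_{T_x}k_x/Z_x$. A gap at most $t$ puts $\phi_x$ within $t$ of an endpoint. The required probability is thus at most $(2t)^{|S|}\mu(\prod_SM_x)$.

Let $u_0$ maximize $k_x$ on $T_x(\chi)$. For a second configuration $\chi'$, log-concavity gives
\[
Z_x\Big(\frac{\chi+\chi'}2\Big)\ge\frac12\int_{T_x(\chi')}\sqrt{k_x(u_0)k_x(u)}\,du
\ge\frac12\Big\{Z_x(\chi)M_x(\chi)\,\frac{Z_x(\chi')}{M_x(\chi')}\Big\}^{1/2}.
\]
The density of $\chi$ is $\prod_SZ_x$ times a log-concave function. The Pr\'ekopa--Leindler inequality \cite{prekopa} therefore gives $\mu(\prod_SM_x)\,\mu(\prod_SM_x^{-1})\le4^{|S|}$. By Jensen's inequality,
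\[
\mu\Big(\prod_SM_x\Big)\le4^{|S|}\exp\sum_S\mu(\log M_x).
\]

It remains to bound $\mu(\log M_x)$. A density on an interval is at most its average plus its total variation, so
\[
M_x\le|T_x|^{-1}+R^{-2}\mu(|\phi_x-y_x|\mid\chi).
\]
The second term has mean $O(K/R)$ by Lemma~\ref{apriori}. The length $|T_x|$ is at least the smallest gap at $x$. Each gap is nonnegative and log-concave, so its hazard rate is nondecreasing. This rate is consequently at most $2/\mu(\Delta_e)$ on $[0,\mu(\Delta_e)/2]$. By \eqref{ref}, $\mu(\Delta_e\le u)\le Cu$ for all $u>0$. Hence $\mu(M_x^{1/2})\le C$, which proves (i).

\smallskip
We next construct the fields in (iii). Say $e=(x,x')$ with $x'=x+\be_1$. Near $e$ put $\vartheta_z=\phi_z+\bs\cdot(z-x)$, so that the gaps are the increments of $\vartheta$. Let
\[
U=x+\{0\}\times\{0,\dots,\rho-1\}^{d-1},\qquad\alpha=e^{-\sqrt\rho},\qquad\lambda=1+|U|/\alpha .
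\]
An edge \emph{leaves} a set if its tail is in the set and its head is not. Let $\mathcal H$ be the event that $\vartheta_z\ge\vartheta_{x'}+2\alpha$ for the head $z$ of every edge other than $e$ that leaves $U$. This event involves no coordinate in $U$. Put $\mathcal A_e=\mathcal H\cap\{\Delta_e<\sqrt\rho\}$. Define $b_z=0$ off $U$, and for $z\in U$ define
\[
b_z=\kappa\,\Ind_{\mathcal H}\,\big(e^{-\lambda\max(\Delta_e,-\alpha)}-e^{-\lambda\sqrt\rho}\big)_+\,\min\{1,(\vartheta_{x'}+2\alpha-\vartheta_z)_+/\alpha\}.
\]
The field vanishes off $\mathcal A_e$. On $\mathcal A_e\cap\{\Delta_e>-\alpha\}$, the last factor equals one at $z=x$, and
\[
\dv b\ge\kappa(\lambda-|U|/\alpha)e^{-\lambda\Delta_e}\ge\kappa e^{-\lambda\sqrt\rho}.
\]
On $\{\Delta_e\le-\alpha\}$ the divergence is bounded, and $p_e\ge1$ once $\eta\le\alpha$.

Consider an edge $e'\ne e$ with $p_{e'}>0$, so that $\vartheta$ is larger at its tail than at its head. We claim that $\nabla_{e'}b\ge0$. This is clear if both ends are in $U$, or if the tail is not in $U$. If $e'$ leaves $U$, the definition of $\mathcal H$ makes $b$ vanish at its tail. Finally, $\|b\|^2\le C_\rho\kappa^2\Ind_{\mathcal A_e}$. For small $\kappa=\kappa(\rho)$, formula \eqref{V} gives \eqref{Vb}.

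Each head occurring in $\mathcal H$ dominates $x'+\be_k$ or $x+\rho\be_k$ for some $k\ge2$. When all gaps are nonnegative, $\mathcal A_e$ can therefore fail only in one of three ways:
\begin{enumerate}
\item[(a)] $\Delta_e\ge\sqrt\rho$;
\item[(b)] $x'$ is incident to a gap at most $2\alpha$;
\item[(c)] for some $k\ge2$, more than half of the gaps between $x$ and $x+\rho\be_k$ are at most $4/\sqrt\rho$.
\end{enumerate}
Consider $m$ edges more than $3\rho$ apart. By (i), all of them satisfy (b) with probability at most $(C\alpha)^m$. All of them satisfy (c) with probability at most $\{d\,2^\rho(C/\sqrt\rho)^{\rho/4}\}^m$.

\smallskip
(ii) Bounding (a) by Markov's inequality, we get $\mu(\mathcal A_e)\ge1/2$ for one fixed large $\rho$. Taking expectations in \eqref{Vb} then gives $\mu_\eta(p_e)\ge c$.

Let $Z(t)$ be the normalizing integral of $e^{-H}$ after $\Delta_e$ is replaced by $\Delta_e-t$ for $e\in S$. By Pr\'ekopa's theorem, $\log Z$ is concave. Its derivative at zero is $-\sum_S\mu_\eta(p_e)$. The replacement does not change the integrand where all these gaps are at least $t$. Thus
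\[
\mu_\eta(\Delta_e\ge t\text{ for all }e\in S)\le Z(t)/Z(0)\le\exp\Big\{-t\sum_S\mu_\eta(p_e)\Big\}.
\]
This proves the tail bound. Integrating it for $S=\{e\}$ gives $\mu_\eta(p_e)\le1/\mu_\eta(\Delta_e)\le C$.

\smallskip
(iii) If all the events $\mathcal A_e$, $e\in S$, fail, then one of (a)--(c) holds for at least a third of the edges. Sum the preceding bounds over the at most $3\cdot2^{|S|}$ choices.
\end{proof}

Let $T=K^{2d+5}$, and divide $[0,T]$ into \emph{slots} of length $1/K$. For a constant $\delta\in(0,1)$, the \emph{clusters} of a slot are the connected components of the graph formed by the edges whose gap is at most $\delta$ at some time in the slot. An edge is \emph{open} if $\int_0^Tp_e\,dt\ge1$, and \emph{closed} otherwise. A path is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\|\phi\|_\infty\le4RK$ and $-1\le\Delta_e\le K+1$ for all $e$, throughout $[0,T]$;
\item[(R2)] every cluster has at most $K$ sites;
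\item[(R3)] the ends of each edge are joined by a chain of open edges within distance $K$ of its tail.
\end{enumerate}

\begin{lemma}\label{regular}
For a small enough constant $\delta$, the path of a reference model is regular w.o.p.
\end{lemma}

\begin{proof}
By Lemma~\ref{fk}, we may assume that every coordinate oscillates by at most $\delta/2$ in every slot. Then (R1) follows from Lemmas~\ref{apriori} and \ref{gaps}(ii), applied at the start of each slot.

If (R2) fails, then at the start of some slot there are $K$ connected sites, each incident to a gap at most $2\delta$. There are at most $J^dC^K$ connected sets of this size, and each contains $K/(2d+1)$ pairwise nonadjacent sites. By Lemma~\ref{gaps}(i), this event is negligible for small $\delta$.

For (R3) we exclude two events, each intersected with (R1).

\emph{Large closed sets.} Call two edges linked if they lie on a common unit square. Suppose that $K$ closed edges form a connected set for this relation. A maximal subset with mutual distances above $3\rho$ is connected at range $7\rho$. It contains a set $S$, also connected at that range, with $m=\lfloor K/(C\rho^d)\rfloor$ edges. There are at most $dJ^d(C\rho^d)^m$ candidates for $S$.

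Fix a candidate and let $b=\sum_Sb^e$, so that $V_b=\sum_SV_{b^e}$. If all edges of $S$ are closed and $\int_0^T\sum_S\Ind_{\mathcal A_e}\ge Tm/4$, then \eqref{Vb} gives $\int_0^TV_b\ge c_\rho Tm/8$. By Lemma~\ref{fk}, this has probability at most $e^{-c_\rho Tm/8}$. If instead $\int_0^T\sum_S\Ind_{\mathcal A_e}<Tm/4$, then more than half of the events $\mathcal A_e$ fail for at least half of the time. By stationarity, Markov's inequality and Lemma~\ref{gaps}(iii), this has probability at most $2^{m+2}e^{-c\sqrt\rho\,m/2}$. For a large constant $\rho$, the sum over all candidates is negligible.

\emph{Small enclosed sets.} Let $U$ be a nonempty subset of a cube of radius $K$, and let $e_0$ be an edge leaving $U$. Take
\[
b=\kappa\min\{(2K-\Delta_{e_0})_+,3K\}\,\Ind_U,\qquad\kappa=K^{-d-3}.
\]
Under (R1) we have $\dv b=\kappa$. Each of the last two terms in \eqref{V} is at most $\kappa/4$ in absolute value, since $R\ge A_0$. Therefore
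\[
V_b\ge\kappa/2-3K\kappa\sum_{e\text{ leaves }U}p_e .
\]
If all edges leaving $U$ are closed, then $\int_0^TV_b\ge K^{d+2}/2-1$. There are at most $J^d2^{(3K)^d}$ sets $U$. By Lemma~\ref{fk}, w.o.p.\ each of them is left by an open edge.

For $d=1$, the choice $U=\{x\}$ shows that every edge is open. Let $d\ge2$, and suppose that (R3) fails at $e=(x,x')$. In the cube of radius $K$ about $x$, the closed edges then contain a minimal cutset between $x$ and $x'$, and this cutset contains $e$. By Tim\'ar \cite[Lemma 1]{timar}, for any partition of a minimal cutset into two nonempty parts, any family that generates the cycle space has a member meeting both parts. The unit squares form such a family, so the cutset is connected for the linking relation.

By the first exclusion, the cutset has fewer than $K$ edges, and so it does not reach the surface of the cube. That surface is connected. After the cutset is removed, the component of $x$ or that of $x'$ thus avoids the surface. All edges leaving this component are closed, which contradicts the second exclusion.
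\end{proof}

We now compare a reference path $\phi$ with the path $\phi'$ of a second model with the same scale and offsets. Put $v=\phi'-\phi$ and $\Phi=p-p'$, where $p'_e=0$ on edges absent from the second model. The noise cancels, and
\begin{equation}\label{ode}
\dot v=-\nabla^*\Phi+\varsigma,\qquad\varsigma=-w'v+(w'y'-R^{-2}y)+(R^{-2}-w')\phi .
\end{equation}
On common edges, the definition of the pressure gives three facts.
\begin{enumerate}
\item[(F1)] If $\Phi_e\neq0$, then $\nabla_ev$ is nonzero and has the sign of $\Phi_e$.
\item[(F2)] If $\Delta_e>\delta$ and $\Phi_e\ne0$, then $|\nabla_ev|>\delta$.
\item[(F3)] If $\Delta_e\ge-1$, then $|\Phi_e|\ge p_e\min(1,|\nabla_ev|)$.
\end{enumerate}
Fix a level $l\in\mathbb R$, and put $u=(v-l)_+$. Summing over common edges, define
\[
D_x=\sum_{e\ni x}\int_0^T\Phi_e\nabla_eu\,dt\ge0,\qquad S_x=\int_0^T|\varsigma_x|\,\Ind\{u_x>0\}\,dt .
\]
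Let $O_x$ be the oscillation and $u^*_x$ the maximum of $u_z(t)$, as $t$ ranges over $[0,T]$ and $z$ over $x$ and its neighbours. The next lemma takes the place of uniform ellipticity.

\begin{lemma}\label{osc}
Suppose that $\phi$ is regular and that all edges within distance $3K$ of $x$ are common. Then, for $0<\epsilon\le\delta$,
\[
O_x\le A\Big\{\epsilon+\sum_{|z-x|\le3K}(D_z/\epsilon+S_z)\Big\}.
\]
\end{lemma}

\begin{proof}
Fix a slot and a cluster $U$ containing a site within distance $K+1$ of $x$. Suppose that $u$ changes by $(K+1)\epsilon$ at some site of $U$ between two times $t_0<t_1$ of the slot. Since $|U|\le K$, the range it sweeps contains an interval $(\alpha,\alpha+\epsilon)$, with $\alpha\ge0$, that contains none of the values $u_z(t_0)$, $z\in U$. On this interval let
\[
\Psi(r)=\frac{\epsilon^2}{2\pi^2}\sin^2\frac{\pi(r-\alpha)}\epsilon,
\]
and let $\Psi=0$ elsewhere. Then $\Psi'$ is $1$-Lipschitz, and $|\Psi'(r)|\le\min(r,\epsilon)$ for $r\ge0$. By \eqref{ode},
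\[
\frac d{dt}\sum_{z\in U}\Psi(u_z)=-\sum_e\Phi_e\nabla_e\{\Ind_U\Psi'(u)\}+\sum_{z\in U}\Psi'(u_z)\varsigma_z .
\]

For an edge inside $U$ we have $|\nabla_e\Psi'(u)|\le|\nabla_eu|$. An edge with exactly one end $z$ in $U$ has $\Delta_e>\delta$. If $\Phi_e\ne0$ on such an edge, (F2) gives $|\nabla_eu|\ge\min(u_z,\delta)\ge|\Psi'(u_z)|$. In both cases the edge contributes at most $\Phi_e\nabla_eu$.

The sum $\sum_U\Psi(u_z)$ vanishes at $t_0$ and reaches $\epsilon^2/(2\pi^2)$ before $t_1$. Hence the number of successive changes of size $(K+1)\epsilon$ at one site in the slot is at most $2\pi^2\sum_U(D_z/\epsilon^2+S_z/\epsilon)$. Summing over the $TK$ slots gives the asserted bound for the oscillation in time at each site within distance $K+1$ of $x$.

If $e\ni z$ is open, then (F3) gives $\min_t|\nabla_eu|\le\epsilon+D_z/\epsilon$. Add these two kinds of bounds along the chains in (R3), which have at most $(2K+1)^d$ edges.
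\end{proof}

\begin{lemma}\label{var}
In a reference model, $\mathrm{Var}_\mu\langle\alpha,\phi\rangle\le A\langle\alpha,\Gamma\alpha\rangle$ for all $\alpha\in\mathbb R^\Lambda$. Moreover, $\|\phi-\mu(\phi)\|_\infty\le A\nu$ w.o.p.
\end{lemma}

\begin{proof}
Normalize so that $\langle\alpha,\Gamma\alpha\rangle=1$. With $r=\Gamma\alpha$ and $q=\nabla r$ we have
\[
\alpha=\nabla^*q+R^{-2}r,\qquad\|q\|^2+R^{-2}\|r\|^2=1,\qquad\|\alpha\|\le C .
\]
Let the second model have energy $H-\tau\langle\alpha,\phi\rangle$, with $\tau>0$ small. Then $\varsigma=\tau\alpha-R^{-2}v$, and
\[
\frac d{dt}\frac{\|v\|^2}2=-\sum_e\Phi_e\nabla_ev-R^{-2}\|v\|^2+\tau\langle\alpha,v\rangle .
\]
By stationarity, $\|v\|\le C\tau R^2$ at all times. Stationarity also shows that
\[
\mathcal E=\int_0^T\Big(\sum_e\Phi_e\nabla_ev+R^{-2}\|v\|^2\Big)dt
\]
has the same expectation as $\tau\int_0^T\langle\alpha,v\rangle\,dt$.

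Choose $l$ below all values of $v$, so that $\sum_xD_x\le2\mathcal E$ and $\|S\|\le CT\tau+R^{-2}\int_0^T\|v\|$. At the tail of each edge with $q_e\ne0$, apply Lemma~\ref{osc} with $\epsilon=A_1\tau|q_e|$. On a regular path this gives
\[
\tau\int_0^T\langle\alpha,v\rangle\,dt\le A\Big(A_1\tau^2+\frac{\mathcal E}{A_1}+\frac\tau R\int_0^T\|v\|\,dt\Big).
\]
For a large power $A_1$ of $K$, the right side is at most $\mathcal E/2+A\tau^2$. On an irregular path the left side is at most $CT\tau^2R^2$, and Lemma~\ref{regular} makes the probability of this case negligible.

It follows that $\E\langle\alpha,v\rangle\le A\tau$. As $\tau\to0$, the ratio $\E\langle\alpha,v\rangle/\tau$ tends to $\mathrm{Var}_{\mu_\eta}\langle\alpha,\phi\rangle$. Letting $\eta\to0$ proves the first claim. The second follows from \eqref{green}, since a log-concave variable has exponential tails on the scale of its standard deviation.
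\end{proof}

\begin{lemma}\label{stab}
There is a power $A_*$ of $K$ with the following property. Let $\phi$ follow a reference model. Let $\phi'$ follow a box model with the same scale and offsets, and with $\|y'\|_\infty\le n^C$. Suppose that the window $\mathcal B=\{x:|x-o|\le A_*R\}$ does not meet the boundary of the box. Assume that, for some $B\ge1/n$ and all $x\in\mathcal B$,
\begin{enumerate}
\item[\rm(a)] $w'_xy'_x-R^{-2}y_x=(\nabla^*q)_x+R^{-2}r_x$, where $R\|q\|_\infty\le B$ and $|r_x|\le B$;
\item[\rm(b)] w.o.p., $|R^2w'_x-1|(1+|\phi_x|)\le B$ and $|\phi'_x|\le CRK+B$.
\end{enumerate}
Then $|\phi'_o(0)-\phi_o(0)|\le AB$ w.o.p., and the means of $\phi'_o$ and $\phi_o$ differ by at most $AB$.
\end{lemma}

\begin{proof}
We shall choose a power $A_1$ of $K$ and then a larger power $A_2$. Put
\[
\gamma=\frac1{A_2R},\qquad A_*=3KA_2,\qquad\omega_x=e^{-\min(\gamma|x-o|,K)},\qquad\mathcal B'=\{x:|x-o|\le2K/\gamma\}.
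\]
We may assume that $B/R\le\delta/(2A_1)$, since otherwise (b) and (R1) give the conclusion.

Let $\Omega$ be the event that $\phi$ is regular and that, throughout $[0,T]$, we have $\|v\|_\infty\le n^C$ and
\[
|v_x|\le CRK,\qquad|R^2w'_x-1||\phi_x|\le B\qquad(x\in\mathcal B).
\]
It holds w.o.p.\ by (b) and Lemmas~\ref{apriori}, \ref{fk} and \ref{regular}. We work on $\Omega$, with a level $l\in[CB,RB]$ for a large constant $C$. Put
\[
\kappa_x=(B/R)\,\Ind\{u^*_x>0\}+\gamma u^*_x .
\]
Since $R^{-2}\le\gamma$, formula \eqref{ode} and hypothesis (a) give
\begin{equation}\label{source}
u_x\varsigma_x\le-cR^{-2}u_x^2+u_x(\nabla^*q)_x,\qquad S_x\le CT\kappa_x\qquad(x\in\mathcal B).
\end{equation}
Outside $\mathcal B'$ the weight $\omega$ equals $e^{-K}$. We collect the source terms there, and the terms from edges absent from the box, in a remainder
\[
\mathcal R=n^Ce^{-K}\Big(1+\sum_e\int_0^Tp_e\,dt\Big).
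\]
Its expectation is negligible by Lemma~\ref{gaps}(ii).

\emph{The energy inequality.} In each slot let $\tilde\omega_x$ be the maximum of $\omega$ over the cluster of $x$. Both $|\tilde\omega_x-\omega_x|$ and $|\nabla_e\tilde\omega|$, for $e\ni x$, are at most $C\gamma K\omega_x$, and both vanish outside $\mathcal B'$. We claim that on common edges
\[
\Phi_e\nabla_e(\tilde\omega u)\ge\tfrac14\,\omega_x\Phi_e\nabla_eu,\qquad x\in e .
\]
This follows from (F1) if $\Phi_e=0$, if $\nabla_e\tilde\omega=0$, or if $u$ vanishes at an end of $e$. Otherwise $e$ joins two clusters, so $|\nabla_eu|>\delta$ by (F2). The error $|u\nabla_e\tilde\omega|$ is then at most $CK^2\omega_x/A_2\le\delta\omega_x/4$, which proves the claim.

Now differentiate $\frac12\sum_x\tilde\omega_xu_x^2$ and integrate over the slot. By summation by parts, the term with $q$ in \eqref{source} contributes at most
\[
C(B/R)\sum_{\mathcal B'}\omega_x(O_x+\gamma Ku^*_x),
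\]
up to the remainder. Replacing $\tilde\omega$ by $\omega$ in the increment of the energy over the slot costs at most $C\gamma K\sum_{\mathcal B'}\omega_xu^*_xO_x$. Also, $\int_0^Tu_x^2\ge(u^*_x)^2-2u^*_xO_x$. Summing over the slots, we obtain
\begin{equation}\label{energy}
\Big[\frac12\sum_x\omega_xu_x^2\Big]_0^T+c\sum_x\omega_x\{D_x+R^{-2}(u^*_x)^2\}
\le A\sum_{\mathcal B'}\omega_x(\kappa_xO_x+\kappa_x^2)+\mathcal R ,
\end{equation}
where $A$ does not depend on $A_1$ or $A_2$.

\emph{Absorption.} Where $\kappa_x>0$, apply Lemma~\ref{osc} with $\epsilon=A_1\kappa_x$. This is at most $\delta$ if $A_2\ge CKA_1/\delta$. With \eqref{source} we get
\[
\kappa_xO_x\le A\sum_{|z-x|\le3K}(A_1\kappa_z^2+D_z/A_1).
\]
The weights $\omega$ are comparable within distance $3K$. Choose $A_1$ so that the terms $D_z$ are absorbed by the left side of \eqref{energy}. Then choose $A_2$ so that the terms $\gamma^2(u^*_z)^2$ are absorbed as well.

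The first term of \eqref{energy} has mean zero by stationarity. Its expectation over $\Omega^c$ is negligible by Lemma~\ref{apriori} and the Cauchy--Schwarz inequality. Write $G(l)=\E\,\Ind_\Omega\sum_x\omega_x\Ind\{u^*_x>0\}$. We have shown that
\[
\E\,\Ind_\Omega\sum_x\omega_x(u^*_x)^2\le AB^2G(l)+O(e^{-cK}).
\]

\emph{Iteration.} Put $B_1=\sqrt{2A}\,B$. Markov's inequality gives $G(l+B_1)\le G(l)/2+O(e^{-cK})$. Start from $l=CB$ and iterate $K$ times; all levels stay below $RB$ because $R\ge A_0$. Since $G\le J^d$, the value $G(CB+KB_1)$ is negligible. As $\omega_o=1$, this means that $v_o(0)\le AB$ w.o.p.

Facts (F1)--(F3) are unchanged when $(v,\Phi)$ is replaced by $(-v,-\Phi)$, so the same argument bounds $-v_o(0)$. The statement on the means follows from the tail bound in Lemma~\ref{apriori}.
\end{proof}

\begin{lemma}\label{mean}
Let $d\ge3$ and $A_0\le R\le J$. Let $m(y)$ be the mean of the torus model with offsets $s_e$, weights $R^{-2}$ and centres $y$. Take $y=tRZ$, where $Z$ is standard normal and $0\le t\le\sigma_0/\sigma$. Then w.o.p.\ $\|m\|_\infty\le1/(4M)$ and the model is a reference model. Moreover,
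\[
\E m_x^2\le AR^{2-\min(d,4)} .
\]
\end{lemma}

\begin{proof}
The Jacobian of $m$ is $P=R^{-2}\mathrm{Cov}_\mu(\phi)$. The density of $\mu$ is log-supermodular, so its coordinates are positively correlated \cite{kr}. Adding a constant to $y$ adds the same constant to $m$. Thus $P$ is a stochastic matrix, and $\|m\|_\infty\le\|y\|_\infty$ because $m(0)=0$. The arrays $m$ and $y$ have the same average, so translation invariance gives $\E m_x=0$.

Put $c_1=1/(4M)$ and
\[
\mathcal G=\{y:\|y\|_\infty\le RK,\ \|m(y)\|_\infty\le c_1\}.
\]
For $y\in\mathcal G$, condition \eqref{ref} holds. Lemma~\ref{var} then gives $P\le AR^{-2}\Gamma$ as quadratic forms.

\emph{A gradient bound on $\mathcal G$.} The row $\pi=P\delta_x$ is a probability vector, and $\|\pi\|^2\le\max_zP_{zz}\le AR^{-2}$. Split the Fourier expansion of $\langle\pi,\Gamma\pi\rangle$ at $\|\bm k\|=R^{-2/3}$. Use $|\hat\pi|\le1$ below this frequency and Parseval's identity above it. Since $d\ge3$,
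\[
\langle\pi,\Gamma\pi\rangle\lesssim R^2J^{-d}+R^{-2/3}+R^{4/3}\|\pi\|^2\le AR^{-2/3}.
\]
Therefore
\[
\|\pi\|^2=\langle\pi,P\delta_x\rangle\le\{\langle\pi,P\pi\rangle P_{xx}\}^{1/2}\le AR^{-7/3}.
\]
On $\mathcal G$, the gradient of $m_x$ with respect to $Z$ thus has norm at most $AR^{-1/6}\le1/K$.

\emph{Continuity in $t$.} Define
\[
\chi_t=\min\Big\{1,\ 2\big(1-\max\{\|m\|_\infty/c_1,\ t\|Z\|_\infty/K\}\big)_+\Big\}.
\]
This function vanishes off $\mathcal G$. Hence $\chi_t$ and $\chi_tm_x$ are $C/K$-Lipschitz functions of $Z$.

Suppose that $\E\chi_t\ge7/8$. By Gaussian concentration, $\chi_t\ge3/4$ w.o.p., and in particular $y\in\mathcal G$ w.o.p. It follows that
\[
|\E\chi_tm_x|=|\E(1-\chi_t)m_x|\le c_1/8+O(e^{-cK}).
\]
Concentration now gives $|\chi_tm_x|\le c_1/4$ for all $x$ w.o.p. Hence $\|m\|_\infty\le c_1/3$ and $\chi_t=1$ w.o.p.

We have shown that $\E\chi_t\ge7/8$ implies $\E\chi_t\ge1-O(e^{-cK})$, uniformly in $t$. The map $t\mapsto\E\chi_t$ is continuous and equals one at $t=0$. So $y\in\mathcal G$ w.o.p.\ for every $t$ in the stated range.

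\emph{The variance.} The Gaussian Poincar\'e inequality and translation invariance give $\E m_x^2\le t^2R^2J^{-d}\,\E\tr P^2$. On $\mathcal G$ we have $\tr P^2\le AR^{-4}\tr\Gamma^2$, and $\tr P^2\le J^d$ always. The result follows from \eqref{green}.
\end{proof}

\end{document}
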